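# SMOOTH ISOTONIC AND CONVEX REGRESSION WITH UNKNOWN BOUNDED ERRORS OF SINGULARITY ORDER α

Claude

*Autonomous unpublished manuscript*

We consider regression with a uniform random design and bounded i.i.d. errors. The error density is unknown, but its squared Hellinger distance from its translate by $u$ is of order $|u|^\alpha$. The regression function has Hölder smoothness $\beta$, may be constrained to be monotone ($\beta\ge1$) or convex ($\beta\ge2$), and is estimated up to an additive constant. We find the minimax rate, up to logarithms, for all $0<\alpha\le2$ and $\beta>0$. Ignorance of the density costs a power of $n$ exactly when $\beta>1$ and $\alpha<2$, and the exponent then changes form at $\alpha=1/4$. One procedure, which uses only $\beta$, attains the exponent for every $\alpha$ and supplies shrinking error bounds for an isotonic spline. For $\alpha>1/4$ and $L_q$ losses with $q\le\alpha$, we also obtain the exact order, without logarithms, for bounded convex functions and for shape-constrained Sobolev balls of order at least two.

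*AMS subject classifications.* 62G08, 62C20, 62G15, 65D07.

*Key words and phrases.* Isotonic spline, convex regression, bounded errors, adaptive estimation, Hellinger distance, minimax rate, cluster process.

**1. Introduction.** Wright and Wegman (1980) estimate a monotone or convex function by the smoothest function of that shape passing through a set of error bars. Their errors are i.i.d. and bounded, and need not be symmetric or centered. Given the endpoints of the support, they prove consistency. Two questions remain. How accurately can the function be recovered under such errors, and how much does the answer depend on knowing their law?

For a known law the answer is governed by its singularities. Suppose that a translation by $u$ moves the density by a squared Hellinger distance of order $|u|^\alpha$, as in Ibragimov and Has'minskii (1981). Then a function of smoothness $\beta$ can be estimated in $L_\alpha$ at the rate $n^{-\beta/(1+\alpha\beta)}$. See Birgé (1983) and Baraud, Birgé and Sart (2017). The latter paper also permits an unknown density, at the price of an additional term for estimating it.

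For an unknown law with finite Fisher information, nothing is lost asymptotically in the classical location and slope problems (Stone (1975), Bickel (1982)). Young, Shah and Samworth (2026) study adaptation to the errors in nonparametric regression. Positive results for irregular laws mostly use additional structure. Jirak, Meister and Reiß (2014) use an endpoint of the support. Kao, Xu and Zhang (2024), Compton and Valiant (2025), Compton and Schramm (2026) and Wang and Gao (2026) treat location or linear models under shape assumptions on the errors. The closest negative result is due to Compton and Valiant, who show that the two-point testing rate cannot be attained over all symmetric unimodal location families. We know of no determination of the regression rate when only the order $\alpha$ is given.

In this paper we show that this rate is $n^{-\rho}$, up to logarithms, where

$$
\rho=\begin{cases}
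\dfrac{\beta}{1+\alpha\beta}, & \beta\le1,\\[2ex]
\dfrac{3\beta}{(1+\alpha)(2\beta+1)}, & \beta>1,\quad \tfrac14\le\alpha\le2,\\[2ex]
\dfrac{(7-4\alpha)\beta}{(4+5\alpha-4\alpha^2)\beta+3-2\alpha}, & \beta>1,\quad 0<\alpha<\tfrac14 .
\end{cases}\tag{1.1}
$$

The first line is to be expected, since the density is then no harder to estimate than the function. Our contribution is the other two, which cover the smoothness classes for which splines are used. For example, take a convex function and errors of order one. The rate is $n^{-2/3}$ if their law is known and $n^{-3/5}$ if it is not, against $n^{-2/5}$ for normal errors.

Several ideas are borrowed. Estimating a smoothed score goes back to Stone (1975), and Gupta, Lee and Price (2023) give a finite-sample version. Our lower bound hides coincidences among light components behind coincidences among heavy ones, a device from distribution testing (Batu et al (2013), Valiant (2011)). Section 5 uses pairwise tests in the manner of Birgé (1983) and Baraud, Birgé and Sart (2017).

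**2. Errors of order α and the minimax exponent.** We observe

$$Y_i=f(X_i)+e_i,\qquad i=1,\dots,n.$$

The $X_i$ are uniform on $[0,1]$, the $e_i$ have a density $p$ vanishing outside $[-1,1]$, and all are independent.

For nonnegative integrable functions put $h^2(a,b)=\int(\sqrt a-\sqrt b)^2$. Recall that $h$ is a metric, and that $h^2$ is jointly convex and subadditive over sums. Also $h^2(a,a(\cdot-u))\le u^2I(a)/4$, where $I(a)=\int a'^2/a$. Let $H(u)=h^2(p,p(\cdot-u))$.

DEFINITION 2.1. For $0<\alpha\le2$, the class $\mathcal P(\alpha,A)$ of densities *of order* $\alpha$ consists of the densities on $[-1,1]$ satisfying

$$A^{-1}|u|^\alpha\le H(u)\le A|u|^\alpha,\qquad |u|\le1 .$$

The function $\sqrt H$ is subadditive, and $H(u)=2$ for $|u|\ge2$. Hence, with other constants, the upper inequality holds for all $u$ and the lower one for $|u|\le4$.

EXAMPLE 2.1. For $\alpha<2$, the density proportional to $(1-y^2)^{\alpha-1}$ has order $\alpha$. In particular, the uniform density has order one. A density with finite Fisher information has order two. The definition says nothing about the number or position of the singularities.

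Let $\Sigma_\beta$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by one, the last being Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant one. For an integer $1\le r\le\beta$, let $\Sigma_{\beta,r}$ be the subset on which $f^{(r)}\ge0$. Thus $r=1$ gives isotone functions and $r=2$ gives convex functions.

Since the errors are not centered, we measure loss modulo constants:

$$d_q(f,g)=\Big(\iint|(f-g)(x)-(f-g)(x')|^q\,dx\,dx'\Big)^{1/q},\qquad 0<q\le\infty,$$

with the usual meaning at $q=\infty$. Let $R_n(\mathcal F)$ be the infimum of the numbers $\delta$ for which some possibly randomized estimator satisfies $\Pr\{d_q(\hat f,f)>\delta\}\le1/5$ for all $f\in\mathcal F$ and $p\in\mathcal P(\alpha,A)$.

Throughout, $n$ is large and $L=\log n$. We write $a\lesssim b$ for $a\le Cb$, and $a\preceq b$ for $a\le CL^Cb$. Constants depend only on the fixed parameters of the statement concerned.

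THEOREM 2.1. *Let $0<\alpha\le2$, $\beta>0$ and $0<q\le\infty$, and let $A$ exceed a constant $A_0(\alpha)$. If $\mathcal F$ is $\Sigma_\beta$ or $\Sigma_{\beta,r}$, then*

$$n^{-\rho}\preceq R_n(\mathcal F)\preceq n^{-\rho},$$

*where $\rho$ is given by* (1.1).

This follows from Theorems 3.1 and 4.1 below. Direct comparison shows that $\rho<\beta/(1+\alpha\beta)$ exactly when $\beta>1$ and $\alpha<2$. We first record the effect of smoothing the errors.

LEMMA 2.2. *Let $p\in\mathcal P(\alpha,A)$. Let $Z$ be independent of $e$ with finite variance, and let $p_t$ be the density of $e+tZ$.*

(a) $h^2(p,p_t)\lesssim t^\alpha$.

(b) *For small $t$ and $|u|\le4$,*
$$h^2(p_t,p_t(\cdot-u))\gtrsim H_t(u):=\min(u^2t^{\alpha-2},|u|^\alpha).$$

(c) *If $Z$ is standard normal or Laplace, then* $\min(t,1)^\alpha\lesssim t^2I(p_t)\lesssim t^\alpha$.

PROOF. By convexity, $h^2(p,p_t)\le EH(tZ)$, which gives (a). The triangle inequality then gives (b) for $C_0t\le|u|\le4$, with $C_0$ large. For smaller $u$, apply subadditivity to a multiple of $|u|$ in $[C_0t,2C_0t]$.

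The lower bound in (c) follows from (b) for small $t$, and otherwise from $I\ge1/\text{variance}$. For the upper bound, let $\zeta$ be the logarithmic derivative of the density of $Z$. Then $tp_t'(y)=E\zeta(Z)\{p(y-tZ)-p_t(y)\}$. Factor the expression in braces as a difference of squares and apply the Schwarz inequality. With $Z'$ an independent copy of $Z$, we obtain

$$t^2I(p_t)\le4E\zeta(Z)^2h^2(p(\cdot-tZ),p_t)\le4E\zeta(Z)^2H(t(Z-Z'))\lesssim t^\alpha.\qquad\square$$

**3. Shrinking error bounds and the isotonic spline.** The error bars of Wright and Wegman have fixed width. We construct bars whose width is halved repeatedly, for as long as the data justify it.

THEOREM 3.1. *There is a procedure, depending only on $n$ and $\beta$, which returns a function $\hat g$ and a number $\hat\eta$ with the following properties. Each holds with probability tending to one, uniformly in $f\in\Sigma_\beta$.*

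(a) *Uniformly over all error densities on $[-1,1]$, there is a constant $c$ with $\|f-\hat g-c\|_\infty\le\hat\eta$.*

(b) *For every $\alpha$ and $A$, uniformly over $p\in\mathcal P(\alpha,A)$, we have $\hat\eta\preceq n^{-\rho}$.*

The procedure starts from $g=0$ and $\eta=1$. Each step either stops or updates $g$ and halves $\eta$. We also stop once $\eta<n^{-2}$, and we return the final pair $(g,\eta)$. There are at most $K=\lfloor2\log_2n\rfloor+1$ steps. Each receives three fresh subsamples of size $N=\lfloor n/(3K)\rfloor$, and sums over them are written $\sum_1,\sum_2,\sum_3$.

To describe a step, let $R_i=Y_i-g(X_i)$. Let $\varphi$ be the standard normal density, let $k(z)=(1+|z|)^{-4}$, and let

$$\mathcal S=\{L^2\eta,\,2L^2\eta,\,4L^2\eta,\dots,L^2\}.$$

For each pair $s\le\sigma$ in $\mathcal S$ define

$$\omega(y)=\Big\{L^2+\sum\nolimits_1k\Big(\frac{y-R_i}\sigma\Big)\Big\}^{-1},\qquad b(y)=\omega(y)\sum\nolimits_2\varphi'\Big(\frac{y-R_i}s\Big),$$

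$$\psi(z)=\int b(y)\varphi\Big(\frac{y-z}s\Big)\frac{dy}s,\qquad\Psi(z)=\int b(y)^2\varphi\Big(\frac{y-z}{2s}\Big)\frac{dy}s,$$

$$\hat S=-s\sum\nolimits_3\psi'(R_i),\qquad\hat V=L^4+|\hat S|+\sum\nolimits_3\Psi(R_i).$$

Thus $b$ is an estimated score with different bandwidths in its numerator and denominator.

Put $D=\lceil(L/\eta)^{1/\beta}\rceil$. Let $\Pi$, with kernel $\Pi(x,x')$, be the orthogonal projection onto piecewise polynomials of degree $\lceil\beta\rceil-1$ on $D$ equal cells of $[0,1]$. The pair $(s,\sigma)$ is *accepted* if

$$\hat S>0\quad\text{and}\quad\eta^2\hat S^2\ge L^4Ds^2\hat V.\tag{3.1}$$

If no pair is accepted, we stop. Otherwise we take the first accepted pair and replace $g$ by

$$g^+=\Pi g-\frac s{\hat S}\sum\nolimits_3\Pi(\cdot,X_i)\psi(R_i).\tag{3.2}$$

To analyze a step, condition on the earlier ones and suppose that $f-g=c+w$ with $|w|\le\eta$. We absorb $c$ into the errors. Then $R=e+w(X)$, and $p$ is supported by an interval of length two. Let $p_s$ be the normal smoothing of Lemma 2.2, and put

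$$\lambda_s=Nsp_s,\qquad\ell=s\lambda_s',\qquad\mu(y)=N\int k\Big(\frac{y-z}\sigma\Big)p(z)\,dz,$$

$$S=\int\omega\ell^2\,\frac{dy}s,\qquad V=L^4+S+NE\Psi(R).$$

The last expectation is over a fresh residual. An event has *overwhelming probability* if it fails with probability $O(n^{-j})$ for every $j$.

LEMMA 3.2. *With overwhelming probability, the following hold for all pairs, with constants depending only on $\beta$.*

(i) $1/\omega\asymp L^2+\mu$ *on the whole line.*

(ii) *If the pair is accepted, then $\|f-g^+-c^+\|_\infty\lesssim\eta/L$ for some constant $c^+$.*

(iii) *If $\eta^2S^2\ge L^5Ds^2V$, then the pair is accepted.*

PROOF. There are $O(L^2)$ pairs, so we may fix one. From the form of $k$,

$$\omega(y+z)\le(1+|z|/\sigma)^4\omega(y).\tag{3.3}$$

The sum in the definition of $\omega$ has mean comparable to $\mu$. Apply Chernoff's inequality on a grid of spacing $\sigma$ extending a distance $n\sigma$ beyond the supporting interval. Between grid points the sum and $\mu$ vary by bounded factors, and beyond the grid both are at most one. This proves (i). The same argument applies to the second subsample.

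We shall repeatedly use $\eta/s\le L^{-2}$ and

$$\varphi(z+v)+|\varphi'(z+v)|\lesssim\varphi(z/2),\qquad|v|\le1.\tag{3.4}$$

Since $k$ dominates the normal kernels, we have

$$\omega\lambda_{4s}\lesssim1,\qquad|b|\lesssim1,\qquad\psi(z+v)^2+s^2\psi'(z+v)^2\lesssim\Psi(z)\lesssim1\quad(|v|\le2\eta).\tag{3.5}$$

Note also that $\lambda_s$ increases with $s$.

Let $\Lambda(v)=NE\psi(e+v)$, so that $-s\Lambda'(v)=\int b(y)\ell(y-v)\,dy/s$. We claim that

$$\sup_{|v|\le\eta}|s\Lambda'(v)+S|\lesssim S/L+L^3.\tag{3.6}$$

Use the norm $\|u\|^2=\int\omega u^2dy/s$. Choose a Schwartz function $\chi$ whose Fourier transform is one on $[-1,1]$, and put $\chi_T(y)=T\chi(Ty)$ with $T=L/s$. By (3.3) and Minkowski's inequality, $\|\chi_T'*\ell\|\lesssim T\|\ell\|$. The Fourier transform of $\ell'-\chi_T'*\ell$ vanishes for $|\xi|\le L/s$ and is $O(Ns^2\xi^2e^{-s^2\xi^2/2})$ elsewhere. Hence $\|\ell'\|\lesssim(L/s)\sqrt S+n^{-10}$, and

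$$\|\ell(\cdot-v)-\ell\|\lesssim\sqrt S/L+n^{-10},\qquad|v|\le\eta.$$

The mean of $-s\Lambda'(v)$ over the second subsample is therefore

$$E\int\omega(y)\ell(y-w(X))\ell(y-v)\frac{dy}s=S+O(S/L+1).$$

Moreover, $-s\Lambda'(v)$ is a sum of independent terms. They are bounded, because $|\ell(\cdot-v)|\lesssim\lambda_{2s}$. By the Schwarz inequality, their second moments add up to at most a constant times

$$\int\omega^2\ell(y-v)^2\lambda_{2s}\,\frac{dy}s\lesssim S.$$

Bernstein's inequality bounds the deviation by $L\sqrt S+L^2\lesssim S/L+L^3$. Since $|s\Lambda''|\lesssim N/s$, a grid of polynomially many values of $v$ suffices. This proves (3.6).

Now use the third subsample. We have $E\hat S=-sE\Lambda'(w(X))$. By (3.5), (3.6) and Bernstein's inequality,

$$|\hat S-S|\lesssim S/L+L\sqrt V,\qquad\hat V\asymp V.$$

Under the hypothesis of either (ii) or (iii), $\sqrt V\lesssim L^{-4}\max(S,\hat S)$, so $\hat S/S=1+O(1/L)$. This proves (iii).

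For an accepted pair, (3.6) now gives

$$-(s/\hat S)\Lambda(v)=c'+v+O(\eta/L),\qquad|v|\le\eta,$$

with $c'$ independent of $v$. The sum in (3.2) has mean $\Pi(\Lambda\circ w)$. Apply Bernstein's inequality and (3.5) to its $O(D)$ polynomial coefficients. The sum differs from its mean by $O(L\sqrt{DV}+L^2D)$, uniformly on $[0,1]$. By (3.1) and $\hat V\ge\hat S$, this is $O(\eta/L)$ after multiplication by $s/\hat S$.

Finally, $\Pi$ is bounded in the uniform norm and reproduces constants, and $\|\Pi f-f\|_\infty\lesssim D^{-\beta}\le\eta/L$. Thus

$$g^+=\Pi(g+w+c')+O(\eta/L)=f-c+c'+O(\eta/L).\qquad\square$$

It remains to find a pair that will be accepted. Put $t=L^2\eta$ and $\tau=N^{-1/(1+\alpha)}$. Let $\sigma$ be the least member of $\mathcal S$ that is at least $\tau$. For $s\le\sigma$ in $\mathcal S$ define

$$G(s)=\frac Ss=N^2s^2\!\int\omega p_s'^2,\qquad Q(s)=N^2\!\int\omega^2p_s^2,\qquad J(s)=\frac{G(s)^2}{s\{G(s)+Q(s)\}}.$$

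The quantity $J(s)$ plays the role of the total Fisher information usable at bandwidth $s$. The next lemma shows that a large noise term $Q$ at one bandwidth forces a large signal $G$ at some bandwidth.

LEMMA 3.3. *Suppose that $p$ is a translate of a member of $\mathcal P(\alpha,A)$ and that Lemma* 3.2(i) *holds. Then $J(\sigma)\succeq N\sigma^{\alpha-2}$. If also $\alpha<1$ and $t<\tau$, then*

$$\max_sJ(s)\succeq N\,(N^2t^{4\alpha-1})^{(2-\alpha)/(3-2\alpha)}.\tag{3.7}$$

PROOF. We first show that

$$Ns^{2\alpha}\sigma^{-1-\alpha}\preceq G(s)\lesssim Ns^{\alpha-1}.\tag{3.8}$$

Put $\iota=s^2p_s'^2/p_s$, so that $G(s)=N^2\int\omega p_s\iota$. Lemma 2.2 gives $s^\alpha\preceq\int\iota\lesssim s^\alpha$. The upper bound follows from $\omega\lambda_s\lesssim1$.

Let $B$ be the supporting interval enlarged by $L\sigma$ at each end. Its length is $\preceq1$. By the Schwarz inequality, $\iota(y)\le EZ^2p(y-sZ)$ with $Z$ standard normal. Hence $\iota\le L^2p_s1_B$, apart from a term whose integral $EZ^21_{\{|Z|>L\}}$ is smaller than every power of $1/n$.

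Let $\bar p=(1+\mu)/(N\sigma\int k)$. Lemma 2.2(a), applied to both kernels, gives

$$\int_B(\sqrt{\bar p}-\sqrt{p_s})^2\preceq\sigma^\alpha+(N\sigma)^{-1}\lesssim\sigma^\alpha.$$

For $a\le1/4$, the set $B\cap\{p_s<a\bar p\}$ therefore has $p_s$-mass $\preceq a\sigma^\alpha$. Take $a=(s/\sigma)^\alpha L^{-C}$ with $C$ large. Then at least half of $\int\iota$ comes from $\{p_s\ge a\bar p\}$, and on that set $\omega p_s\succeq a/(N\sigma)$. This proves (3.8).

Since $\omega\lambda_\sigma\lesssim1$ and $\lambda_\sigma$ has negligible integral outside $B$,

$$Q(\sigma)\preceq\sigma^{-2}\le N\sigma^{\alpha-1}\preceq G(\sigma).$$

The first assertion follows.

Next, $p_{2s}=Ep_s(\cdot-\sqrt3sZ)$, so (3.3) gives $\|\omega(p_{2s}-p_s)\|_2\lesssim s\|\omega p_s'\|_2$. Let $M$ be the maximum of $G$ over our bandwidths, attained at $s_1$. Summing over bandwidths and using $\omega\le1$, we get $Q(s)\preceq M$ for all of them.

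Define $u$ by $M=Nu^{\alpha-1}$. Since $\alpha<1$, the upper bound in (3.8) gives $s_1\lesssim u$. Since $\sigma\asymp\tau$, the lower bound gives $G(t)\succeq N^2t^{2\alpha}$. Consequently

$$J(s_1)\succeq Nu^{\alpha-2},\qquad J(t)\succeq N^3t^{4\alpha-1}u^{1-\alpha}.$$

The first bound decreases in $u$ and the second increases. They agree when $u^{3-2\alpha}=N^{-2}t^{1-4\alpha}$, and their common value is the right side of (3.7). □

PROOF OF THEOREM 3.1. Part (a) follows from Lemma 3.2(ii) by induction over the steps.

For (b), condition on the first subsample of a step and take the $s$ maximizing $J$. Averaging over the second subsample gives

$$Eb(y)^2\lesssim\omega(y)^2\{E\ell(y-w(X))^2+\lambda_{2s}(y)\}.$$

By (3.3), (3.4) and $\omega\lambda_{4s}\lesssim1$, the mean of $NE\Psi(R)$ is at most a constant times

$$\int Eb^2\,\lambda_{4s}\frac{dy}s\lesssim S+\int\omega^2\lambda_{4s}^2\frac{dy}s\lesssim S+sQ(s).$$

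Suppose that $\eta^2J(s)/D\ge L^8$. Then $S\ge s^2J(s)\ge L^8$. By Markov's inequality, $V\lesssim L^2\{S+sQ(s)\}$ except with probability $L^{-2}$, and Lemma 3.2(iii) shows that the pair is accepted. There are only $O(L)$ steps. It therefore suffices to show that $\eta^{2+1/\beta}\max J$ exceeds a prescribed power of $L$ whenever $\eta\ge n^{-\rho}L^C$, with $C$ large.

If $t\ge\tau$, Lemma 3.3 gives $\eta^{2+1/\beta}\max J\succeq n\eta^{\alpha+1/\beta}$. This suffices for $\beta\le1$, where no other case occurs. For $\beta>1$ it is at least a positive power of $n$, because $\eta\succeq\tau$.

If $t<\tau$, the first assertion of Lemma 3.3 gives the lower bound $n^{3/(1+\alpha)}\eta^{2+1/\beta}$, up to logarithms. This yields the second line of (1.1). For $\alpha<1/4$, (3.7) gives instead

$$\big\{n^{7-4\alpha}\,\eta^{\,4+5\alpha-4\alpha^2+(3-2\alpha)/\beta}\big\}^{1/(3-2\alpha)},$$

which yields the third. □

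COROLLARY 3.4. *Let $1\le r<m$ be integers, and run the procedure with $\beta=m$. Consider the problem*

$$\text{minimize }\int_0^1(u^{(m)})^2\quad\text{subject to}\quad u^{(r)}\ge0,\quad|u(j/n^2)-\hat g(j/n^2)|\le\hat\eta\quad(0\le j\le n^2).$$

*With probability tending to one, uniformly over $f\in\Sigma_{m,r}$ and $p\in\mathcal P(\alpha,A)$, this isotonic spline problem has a solution, and every solution satisfies $d_\infty(u,f)\preceq n^{-\rho}$.*

PROOF. On the event of Theorem 3.1(a), $f-c$ is feasible. A minimizer exists by weak compactness in the Sobolev space, and it has $\|u^{(m)}\|_2\le1$. The function $u-f+c$ is at most $2\hat\eta$ in absolute value at the nodes, and its $m$th derivative has norm at most two. Lagrange interpolation on $m$ consecutive nodes bounds it everywhere by $C(\hat\eta+n^{1-2m})\lesssim\hat\eta$. □

**4. The lower bound.** We now show that no estimator has a better exponent, even one that knows $\alpha$ and $A$.

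THEOREM 4.1. *Under the conditions of Theorem* 2.1, *let $\delta=n^{-\rho}$, except that $\delta=n^{-\rho}L^{-3}$ when $\alpha=1/4$ and $\beta>1$. There is $c>0$ such that, for large $n$, every estimator satisfies*

$$\sup_{f\in\mathcal F,\ p\in\mathcal P(\alpha,A)}\Pr\{d_q(\hat f,f)>c\delta\}\ge1/4.$$

The substantial case is $\beta>1$ and $\alpha<2$, which we assume until the proof of the theorem. We build a random density from bumps of every dyadic width $t$. Bumps of width between $s$ and $\tau$, defined below, each receive a number of observations of order one. The close pairs they produce conceal those produced by the narrower bumps.

Choose a dyadic $\tau\asymp n^{-1/(1+\alpha)}$. Since $\rho$ increases strictly with $\beta$ and equals $1/(1+\alpha)$ at $\beta=1$, we have $\delta/\tau\to0$. If $\alpha\ge1/4$, put $s=t_1=\tau$. If $\alpha<1/4$, put $t_1=\delta$ and choose a dyadic $s$ with

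$$s^{3-2\alpha}\asymp\tau^{2+2\alpha}\delta^{1-4\alpha}.\tag{4.1}$$

In both cases $\delta/s\to0$ and $s\le\tau$. Substitution of (1.1) gives

$$n\delta^2s^{\alpha-2}\asymp\delta^{-1/\beta}\quad(\alpha\ne\tfrac14),\qquad L^6n\delta^2s^{\alpha-2}\lesssim\delta^{-1/\beta}\quad(\alpha=\tfrac14).\tag{4.2}$$

Let $\kappa(y)=30y^2(1-y)^2$ on $[0,1]$ and zero elsewhere, and let $\kappa_t(y)=\kappa(y/t)/t$. For a small constant $\varepsilon$, set

$$\begin{aligned}\theta_t&=\varepsilon(t/\tau)^{1+\alpha},&\pi_t&=\kappa_{1/2},&&s\le t\le\tau,\\ \theta_t&=\varepsilon(1+|\log_2(t/t_1)|)^{-2},&\pi_t&=\kappa_{1/4}(\cdot-\tfrac18),&&t<s.\end{aligned}$$

Let $Z_t$ be independent Poisson processes with intensities $(\theta_t/t)\pi_t$. Define

$$\nu_0=32\sum_{\tau<t\le1/4}t^\alpha\kappa_t(\cdot+4t),\qquad\nu=\nu_0+\sum_{t\le\tau}\frac{t^{1+\alpha}}{\theta_t}\sum_{z\in Z_t}\kappa_t(\cdot-z).$$

The function $\nu_0$ lives on $[-1,0]$ and has mass at least two. The remaining terms live on $[0,1]$, and level $t$ has expected mass $t^\alpha$. Put $\gamma_t=nt^{1+\alpha}/\theta_t$. Then

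$$\sum_t\theta_t\lesssim\varepsilon,\qquad\sum_t\frac t{\theta_t}\to0,\qquad\gamma_t\asymp1\ \ (t\ge s),\qquad\gamma_t\lesssim\frac ts\ \ (t<s),\tag{4.3}$$

where the constants in the last two relations depend on $\varepsilon$. The second sum is $O(1/(ns^\alpha)+sL^2)$, and $ns^\alpha\to\infty$ by (4.2) or by $s=\tau$. For the last relation when $\alpha<1/4$, use $ns^{1+\alpha}\asymp(\delta/s)^{1/2-2\alpha}$ and $|\log(t/\delta)|\le\log(s/\delta)+\log(s/t)$.

LEMMA 4.2. *For suitable $\varepsilon$ and $A_0$ depending only on $\alpha$, the density $p=\nu/\int\nu$ belongs to $\mathcal P(\alpha,A_0)$ with probability at least $0.95$ for large $n$.*

PROOF. By Chebyshev's inequality and (4.3), with probability tending to one every $Z_t$ has at most $2\theta_t/t$ points. Then level $t$ has mass at most $2t^\alpha$, and $\int\nu\asymp1$. Subadditivity of $h^2$ gives

$$H(u)\lesssim\sum_tt^\alpha\min(1,u^2/t^2)\lesssim|u|^\alpha.$$

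Call $z\in Z_t$ *free* if it lies outside all intervals $[z'-2t',z'+t']$ with $z'\in Z_{t'}$ and $t'>t$. When the coarser levels obey the bounds just given, these intervals have total length $O(\varepsilon)$. Conditionally on those levels, the number of free points is then Poisson with mean at least $3\theta_t/(4t)$. So, with probability tending to one, every level has at least $\theta_t/(2t)$ free points.

Let $E_t$ be the union of the intervals $[z,z+t]$ over free $z$. Then $\nu(E_t)\ge t^\alpha/2$, and $E_t+t$ meets no wider bump. The levels of width at most $t$ have mean density $O(t^\alpha)$. The bump at $z$ itself puts no mass on $[z+t,z+2t]$. Summing over all $z\in Z_t$ by Mecke's formula (Last and Penrose (2018)), we get $E\nu(E_t+t)\lesssim\theta_tt^\alpha$, with a constant independent of $\varepsilon$.

By Markov's inequality, $\nu(E_t+t)\le t^\alpha/8$ for all $t\le\tau$, except with probability $O(\varepsilon)$. Then

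$$H(t)\gtrsim\big(\sqrt{\nu(E_t)}-\sqrt{\nu(E_t+t)}\big)^2\gtrsim t^\alpha.$$

The same inequality holds for dyadic $t\in(\tau,1/4]$ with $E_t=[-4t,-3t]$.

For a small general $u>0$, choose a dyadic $t\in[C_1u,2C_1u]$ with $C_1$ large. Subadditivity gives

$$\lfloor t/u\rfloor\sqrt{H(u)}\ge\sqrt{H(t)}-Cu^{\alpha/2}\gtrsim u^{\alpha/2}.$$

For $u$ bounded away from zero, use $H(\lceil2/u\rceil u)=2$. □

Fix this $\varepsilon$. Given $\nu$ and $f$, generate a Poisson process of points $(x,y)$ with intensity $n\nu(y-f(x))$. We give the statistician extra information. The points coming from $\nu_0$ are identified, and the others are grouped according to the bump that produced them. The width and position of that bump are withheld. Let $\mathbb M_f$ be the law of this observation, averaged over $\nu$.

LEMMA 4.3. *Suppose that $f$ and $g$ differ by at most $\delta$, and only on an interval of length at most $1/D$. Then $h^2(\mathbb M_f,\mathbb M_g)\lesssim\delta^{-1/\beta}/D$.*

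PROOF. List each group in random order. By the marking theorem, the groups of sizes $j=1,2,\dots$ form independent Poisson processes. Their intensities are $u_j(y_1-f(x_1),\dots,y_j-f(x_j))$, where $u_j=\sum_tu_{j,t}$ and

$$u_{j,t}(y)=\frac{\theta_t}t\,e^{-\gamma_t}\frac{\gamma_t^j}{j!}\int\pi_t(z)\prod_{i=1}^j\kappa_t(y_i-z)\,dz.$$

The laws of Poisson processes with integrable intensities $a,b$ have squared Hellinger distance $2-2e^{-h^2(a,b)/2}\le h^2(a,b)$. Write $W(a)=\sup h^2(a,a(\cdot-v))$, the supremum being over $\|v\|_\infty\le\delta$. The configurations $(x_1,\dots,x_j)$ that meet the given interval have measure at most $j/D$. Hence

$$D\,h^2(\mathbb M_f,\mathbb M_g)\le nW(\nu_0)+\sum_{j\ge1}jW(u_j).\tag{4.4}$$

Subadditivity gives $nW(\nu_0)\lesssim n\delta^2\tau^{\alpha-2}$. The $\pi_t$ have bounded Fisher information, so $W(u_1)\lesssim n\delta^2$. Convexity and $I(\kappa_t)\lesssim t^{-2}$ give, for $j_0=2$ or $3$,

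$$\sum_{j\ge j_0}jW(u_{j,t})\lesssim\frac{\theta_t}t\frac{\delta^2}{t^2}\sum_{j\ge j_0}\frac{j^2\gamma_t^j}{j!}\lesssim n\delta^2t^{\alpha-2}\gamma_t^{j_0-1}.$$

Use $j_0=2$ for $t\ge s/4$ and $j_0=3$ for $t\le s/8$. By (4.3), all the terms considered so far add up to $O(n\delta^2s^{\alpha-2})$.

Only the pairs from narrow bumps remain. Write $u_2=a+b$, where $a$ collects the levels $t\ge s/4$. Let a subscript $v$ denote translation. For large $n$, both $b$ and $b_v$ are supported by

$$\{y_1,y_2\in[\tfrac19,\tfrac25],\ |y_1-y_2|\le s/4\}.$$

On this set $a\ge u_{2,s}\gtrsim\theta_s/s^2\asymp ns^{\alpha-1}$. Passing through the intermediate function $a+b_v$, we obtain

$$h^2(a+b,a_v+b_v)\lesssim W(a)+\frac{\|b-b_v\|_2^2}{ns^{\alpha-1}}.\tag{4.5}$$

The integral in the definition of $u_{2,t}$ is $O(1/t)$, has Lipschitz constant $O(1/t^2)$, and is supported by a set of area $O(t)$. Therefore

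$$\|b-b_v\|_2\lesssim n^2\sum_{t\le s/8}\frac{t^{2\alpha+1/2}}{\theta_t}\min\Big(1,\frac\delta t\Big)\lesssim\begin{cases}n^2\delta s^{2\alpha-1/2},&\alpha>1/4,\\ n^2\delta L^3,&\alpha=1/4,\\ n^2\delta^{2\alpha+1/2},&\alpha<1/4.\end{cases}$$

By the choice of $s$, the last term of (4.5) is $O(n\delta^2s^{\alpha-2})$, with an extra factor $L^6$ when $\alpha=1/4$. Now (4.2) and (4.4) finish the proof. □

PROOF OF THEOREM 4.1. Let $D=\lceil C_2\delta^{-1/\beta}\rceil$, and let $B\ne0$ be a smooth function supported in $(0,1)$. For $\xi\in\{0,1\}^D$ put

$$f_\xi(x)=a_0x^r+a_1D^{-\beta}\sum_{i=1}^D\xi_iB(2Dx-i+1),$$

omitting the first term when there is no shape constraint. If $a_0$ and then $a_1$ are small, these functions lie in $\mathcal F$, and neighbors satisfy the hypothesis of Lemma 4.3. They all agree on $[1/2,1]$. So $d_q(f_\xi,f_{\xi'})\gtrsim D^{-\beta}$ whenever $\xi$ and $\xi'$ differ in at least $D/10$ places.

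Choose $C_2$ so large that neighboring laws $\mathbb M_{f_\xi}$ are within total variation $0.1$. Let $\xi$ be uniform and independent of $\nu$. As in Assouad (1983), any rule misclassifies each coordinate with probability at least $0.45$. It therefore makes at least $D/10$ errors with probability at least $0.35$.

Since $\int\nu\ge2$, the Poisson process has at least $n$ points with probability tending to one. Given $\xi$ and $\nu$, a random selection of $n$ of them is a sample from our model with $p=\nu/\int\nu$. Apply $\hat f$ to this sample, and let $f_{\hat\xi}$ be the nearest vertex. Then $d_q(f_{\hat\xi},f_\xi)\lesssim d_q(\hat f,f_\xi)$. Discarding the exceptional event of Lemma 4.2 leaves probability greater than $1/4$, which proves the assertion.

If $\beta\le1$ or $\alpha=2$, fix any $p\in\mathcal P(\alpha,A)$ and use the same functions. Neighboring samples have squared Hellinger distance at most $nA\delta^\alpha/D\le A/C_2$, and the same argument applies. □

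**5. Convex functions and Sobolev balls.** A different estimator removes the logarithms from the second line of (1.1). It requires only an entropy condition, so it also applies to the Sobolev classes of Wright and Wegman.

THEOREM 5.1. *Let $\beta>1$ and $0<q\le\alpha\le2$. Let $\mathcal F$ be a class of functions bounded by one. Suppose that for each $\delta\le1$ it contains a $\delta$-net in $L_2$ whose cardinality has logarithm $O(\delta^{-1/\beta})$. Then*

$$R_n(\mathcal F)\lesssim n^{-3\beta/\{(1+\alpha)(2\beta+1)\}}.$$

We need a test that tolerates an estimated density. For probability densities $a,b$ and a bounded function $\chi$, factoring $b-a$ gives

$$\Big|\int\chi(b-a)\Big|\le2h(a,b)\Big(\int\chi^2a\Big)^{1/2}+\|\chi\|_\infty h^2(a,b).\tag{5.1}$$

In this section $k(y)=e^{-|y|/t}/(2t)$, and $a_v=(a*k)(\cdot-v)$. For given $v,v'$ put

$$\psi_a=\frac{a_v-a_{v'}}{a_v+a_{v'}},\qquad\Delta(a)=\int\frac{(a_v-a_{v'})^2}{a_v+a_{v'}},\qquad\theta=\min\Big(1,\frac{|v-v'|}t\Big),$$

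$$\Gamma(\psi,b)=\int\psi(b_v-b_{v'})-\tfrac14\int\psi^2(b_v+b_{v'}).$$

LEMMA 5.2. *For an absolute constant $C$,*
$$\Gamma(\psi_a,b)\ge\Delta(b)/4-C\theta^2h^2(a,b).$$

PROOF. Put $k_\pm(y)=k(y-v)\pm k(y-v')$. Then $|k_-|\le\theta k_+$, and so $|\psi_a|\le\theta$. Define

$$\zeta(z)=\int\psi_a(y)^2k_+(y-z)\,dy,\qquad\chi(z)=\int\psi_a(y)k_-(y-z)\,dy-\tfrac14\zeta(z).$$

We have $\Gamma(\psi_a,b)=\int\chi b$ and $|\chi|\lesssim\theta\sqrt\zeta\lesssim\theta^2$. Also $\int\zeta a=\Delta(a)$ and $\int\chi a=3\Delta(a)/4$. By (5.1),

$$\Gamma(\psi_a,b)\ge\Delta(a)/2-C\theta^2h^2(a,b).$$

Pointwise maximization shows that $\Gamma(\psi_b,a)\le\Delta(a)$. Exchanging $a$ and $b$ in the last display therefore gives $\Delta(a)\ge\Delta(b)/2-C\theta^2h^2(a,b)$. Combine the two inequalities. □

PROOF OF THEOREM 5.1. Let $\delta$ be the claimed rate and put $\epsilon^2=\delta^{-1/\beta}/n$. Take $t=C_3n^{-1/(1+\alpha)}$ with $C_3\ge1$ to be chosen, so that $t^{\alpha-2}\delta^2=C_3^{\alpha-2}\epsilon^2\le\epsilon^2$. Let $\mathcal G$ be the $\delta$-net, and fix $g^*\in\mathcal G$ such that $w=f-g^*$ has $\|w\|_2\le\delta$.

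From the first half of the data, form for every $g\in\mathcal G$ the density estimate $a^g$ of the residuals $Y_i-g(X_i)$, with kernel $k$. Put $b=p*k$. By Lemma 2.2(c) and convexity, the mean $\bar a$ of $a^{g^*}$ satisfies $h^2(\bar a,b)\lesssim\epsilon^2$. The variance of $a^{g^*}$ is $O(\bar a/(nt))$, and its mass outside $[-4,4]$ is at most $e^{-1/t}$. Hence, with probability at least $0.9$,

$$h^2(a^{g^*},b)\lesssim\epsilon^2+(nt)^{-1}=\epsilon^2+C_3^{-1-\alpha}t^\alpha.\tag{5.2}$$

Condition on such a first half.

Add independent noise with density $k*k$ to the remaining responses, and arrange these observations in disjoint pairs $(X,Y),(X',Y')$. For candidates $g,\tilde g$ set

$$R=Y-g(X),\quad R'=Y'-g(X'),\quad v=(\tilde g-g)(X),\quad v'=(\tilde g-g)(X').$$

Take $\psi=\psi_a$ with $a=a^{\tilde g}$, and put

$$U=\psi(R)^2+\psi(R')^2,\qquad\xi=\psi(R)-\psi(R')-U/8.$$

Let $T(g,\tilde g)$ be the sum of $\xi$ over the pairs. The estimator $\hat f$ minimizes $\max_{\tilde g}T(g,\tilde g)$ over $g\in\mathcal G$.

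Suppose first that $g=g^*$. Given $X,X'$, the residuals have densities $b_{w(X)}$ and $b_{w(X')}$, whose squared Hellinger distance has mean $O(\epsilon^2)$. By (5.1), $E(\xi+U/16)\lesssim\epsilon^2$.

Suppose next that $\tilde g=g^*$. The densities are now $b_{v+w(X)}$ and $b_{v'+w(X')}$. Applying (5.1) to $\pm\psi-3\psi^2/16$ gives

$$E(\xi-U/16)\ge E\Gamma(\psi,b)-C\epsilon^2.$$

Lemma 2.2(b) gives $\Delta(b)\gtrsim H_t(v-v')\ge\theta^2t^\alpha$. If $C_3$ is large, Lemma 5.2 and (5.2) therefore yield

$$E(\xi-U/16)\ge c\,EH_t(v-v')-C\epsilon^2.$$

The variable $\xi$ is bounded and $\xi^2\lesssim U$. Thus $Ee^{\pm\lambda\xi}\le\exp\{\lambda E(\pm\xi+U/16)\}$ for a small absolute $\lambda$. Since $\log(20|\mathcal G|)\lesssim n\epsilon^2$, a union bound shows that, with probability at least $0.9$, all $g\in\mathcal G$ satisfy

$$T(g^*,g)\lesssim n\epsilon^2,\qquad T(g,g^*)\ge cnEH_t(W_g)-Cn\epsilon^2,$$

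where $W_g=(g^*-g)(X)-(g^*-g)(X')$. For $g=\hat f$ it follows that $EH_t(W_g)\lesssim\delta^2t^{\alpha-2}$. Splitting at $|W_g|=t$ and using $\delta\le t$, we obtain

$$E|W_g|^\alpha\le\{t^{2-\alpha}EH_t(W_g)\}^{\alpha/2}+EH_t(W_g)\lesssim\delta^\alpha.$$

Together with $\|w\|_2\le\delta$, this gives $d_q(\hat f,f)\lesssim\delta$. □

COROLLARY 5.3. *Let $1/4<\alpha\le2$, $0<q\le\alpha$ and $A\ge A_0(\alpha)$. Then*

$$R_n(\mathcal F)\asymp n^{-3\beta/\{(1+\alpha)(2\beta+1)\}}$$

*in each of the following cases.*

(a) $\mathcal F$ *is $\Sigma_\beta$ or $\Sigma_{\beta,r}$, with $\beta>1$.*

(b) $\mathcal F=\{f:|f|\le1,\ \int(f^{(m)})^2\le1,\ f^{(r)}\ge0\}$, *with integers $\beta=m\ge2$ and $1\le r\le m$.*

(c) $\mathcal F$ *consists of all convex functions bounded by one, with $\beta=2$.*

PROOF. The $L_2$ entropy of these classes is $O(\delta^{-1/\beta})$, by Kolmogorov and Tikhomirov (1959), Birman and Solomjak (1967) and Guntuboyina and Sen (2013), respectively. So Theorem 5.1 gives the upper bound. Each class contains some $\Sigma_{\beta,r}$, and Theorem 4.1 gives the lower bound. □

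**6. Concluding remarks.** The three lines of (1.1) have different explanations. The features of a density of order $\alpha$ can always be learned down to the width $\tau=n^{-1/(1+\alpha)}$. When $\beta\le1$, nothing finer is needed. When $\beta>1$ and $\alpha\ge1/4$, finer features do not improve the worst-case exponent, and the sample behaves like a regular one with total Fisher information $\tau^{-3}$. When $\alpha<1/4$, near coincidences among the residuals improve the exponent even if the features that produce them cannot be estimated. This is why the score in Section 3 has two bandwidths.

The rates are worst-case rates over $\mathcal P(\alpha,A)$. Further knowledge, such as the concentration of the information at an endpoint, can restore the rate for a known law, and we do not claim that our procedure exploits it. The lower bound also shows that neither monotonicity nor convexity improves the worst-case exponent at a given smoothness.

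Some questions remain open. We have not determined the exact power of $\log n$ for $\alpha\le1/4$ or for uniform loss. For $\alpha<1/4$, the lower bound applies to the classes in Corollary 5.3(b) and (c), but our matching upper bound requires Hölder smoothness. Finally, we have assumed throughout that the design is uniform and that $\beta$ is known.
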